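# The Price of Forgetting the Executed Action in Exploration-Conscious Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploration-conscious agent seeks the policy that performs best with its exploration noise left on. For Gaussian action noise, Shani, Efroni and Mannor proposed two ways to learn this policy. The *Expected* approach records the noisy action that was executed, and the *Surrogate* approach records only the action that was chosen. The second is simpler and did better in their experiments. We determine how far it can be improved.

We consider finitely many states, arbitrary dependence on a $d$-dimensional action, and policy means in a ball of fixed radius. At a fixed accuracy $\varepsilon$, the minimax sample complexity is $\Theta(d)$ with Expected data. With Surrogate data it is $\tilde\Theta(d^{\max\{k,3\}/2})$, even when the learner may try any action. This holds for every nontrivial $\varepsilon$ outside a discrete set. The integer $k$ is given by a one-dimensional moment problem and grows as $2\log(1/\varepsilon)/\log\log(1/\varepsilon)$, so no Surrogate algorithm is polynomial in $d$ and $1/\varepsilon$. We also find the complexity under every bound on the actions tried: larger actions help up to norm $d^{1/4}$ and no further.

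## 1. Introduction

Agents in continuous control commonly explore by adding Gaussian noise to their actions. Each step then involves two actions, the one the agent chose, $a_{\rm chosen}$, and the one that was executed, $a_{\rm env}$. Shani et al. (2019) studied the criterion of acting optimally in the presence of this noise. They reduced it to a *surrogate* Markov Decision Process (MDP), in which the noise belongs to the environment, and asked whether it is easier to solve than the original MDP.

They also gave two ways to solve it from samples. The Expected approach stores $a_{\rm env}$ and averages over the noise explicitly. The Surrogate approach stores $a_{\rm chosen}$ and treats the surrogate MDP as a black box. The latter changes a single entry of the replay buffer, and it was the stronger one in most of their experiments. Since both aim at the same policy, one may hope that little is lost by discarding $a_{\rm env}$.

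A simple example suggests otherwise. Take one state, unit noise variance and an unknown unit vector $u$. Pay a reward of 1 when $u\cdot a_{\rm env}\in(-\theta,0)\cup(\theta,\infty)$, where $\theta=\sqrt{2\ln 2}$. Choosing $2u$ instead of $0$ raises the mean reward from $0.5$ to above $0.81$. However, the mean reward of a chosen action $a$ is $\frac12+O(|u\cdot a|^3)$. A unit action in a random direction therefore produces a signal of size only $d^{-3/2}$.

The learner can amplify this signal by choosing larger actions, but the environment can limit the gain. The noise has norm $\sqrt d+O(1)$, and a chosen action much longer than $d^{1/4}$ visibly changes the norm of $a_{\rm env}$. The reward can be made uninformative whenever that happens. We show that these two obstacles together account for the whole minimax complexity. Our contributions are the following.

- We define accuracy thresholds $\Delta_0\ge\Delta_1\ge\cdots$ through MDPs with one-dimensional actions. They determine the exponent $k$.
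- For Surrogate learners whose chosen actions have norm at most $R$, we prove the lower bound $\Omega(b^k+db)$, where $b=\max\{d/R^2,\sqrt d\}$. The case $R=\infty$ is included.
- We give a Surrogate algorithm that matches this bound up to logarithms for every $k$ and $R$, with no structural assumption on the MDP. With Expected data, $\Theta(d)$ samples are necessary and sufficient.

## 2. Preliminaries

Fix a set $\mathcal S$ of $n$ states, a discount $\gamma\in[0,1)$ and a radius $\rho>0$. An *outcome* is a pair $o=(r,s')\in\{0,1\}\times\mathcal S$, consisting of a reward and a next state. An MDP is any Borel kernel $p(o\mid s,a)$ with $a\in\mathbb R^d$. Binary rewards lose no generality, since a learner can round a reward in $[0,1]$ at random.

We measure actions in units of the noise level $\sigma$, so the noise is $Z\sim\mathcal N(0,I_d)$. The surrogate MDP has kernel
$$p_\sigma(o\mid s,a)=\mathbb E\,p(o\mid s,a+Z).$$
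Write $|\cdot|$ for the Euclidean norm and $B_R=\{a:|a|\le R\}$. Let $v^\mu_\sigma$ be the discounted value of a policy $\mu:\mathcal S\to\mathbb R^d$ in the surrogate MDP, and let $v^*_\sigma$ be the optimal value over $\mu:\mathcal S\to B_\rho$. Some policy attains $v_\sigma^*$ in every state. This is the Gaussian criterion of Shani et al. (2019), with the trust region $\mathrm{KL}(\mathcal N(\mu(s),I)\,\|\,\mathcal N(0,I))\le\rho^2/2$ as the compact set of means.

At each step, a learner adaptively picks a state $s$ and an action $a_{\rm chosen}$. The environment executes $a_{\rm env}=a_{\rm chosen}+Z$ with fresh noise and draws $o\sim p(\cdot\mid s,a_{\rm env})$. An *Expected* learner observes $(a_{\rm env},o)$, and a *Surrogate* learner observes only $o$. On every MDP, the learner must return $\hat\mu:\mathcal S\to B_\rho$ such that $\|v^*_\sigma-v^{\hat\mu}_\sigma\|_\infty\le\varepsilon$ with probability at least $2/3$.

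Let $N_{\rm exp}(d,\varepsilon)$ be the least number of samples that suffices for an Expected learner. Let $N_{\rm sur}(d,\varepsilon,R)$ be the least number for a Surrogate learner with $a_{\rm chosen}\in B_R$, where $\rho\le R\le\infty$. Lower bounds in this model also apply to learners that follow trajectories. Throughout,
$$b=\max\{d/R^2,\sqrt d\}.$$
Constants $c,C>0$ may depend on all fixed parameters, including $\varepsilon$, but never on $d$ or $R$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log d$.

Call $F$ a *smoothed function* if $F(x)=\mathbb Ef(x+Z)$ for a Borel $f:\mathbb R^d\to[0,1]$. Its restriction to an affine subspace is again a smoothed function. Parseval's identity for Hermite polynomials gives, at every $x$,
$$\sum_{i\ge0}\frac{\|D^iF(x)\|_F^2}{i!}=\mathbb Ef(x+Z)^2\le1,\tag{1}$$
where $\|\cdot\|_F$ is the Frobenius norm. In particular, $F$ is 1-Lipschitz and equals its Taylor series. For a multilinear form $T$, we write $\|T\|_{\rm op}$ for its maximum over unit vectors.

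We also use the simulation lemma. Two processes with outcome laws $q(\cdot\mid s)$ and $q'(\cdot\mid s)$ have values satisfying
$$\|v-v'\|_\infty\le(1-\gamma)^{-2}\max_s\|q(\cdot\mid s)-q'(\cdot\mid s)\|_1.\tag{2}$$

## 3. The accuracy thresholds

In this section we measure how much value an MDP can hide from low-order derivatives.

**Definition 1.** An MDP with $d=1$ is *$k$-flat* if, for all $s$ and $o$, the derivatives of $p_\sigma(o\mid s,\cdot)$ of orders $1,\dots,k$ vanish at $0$. Its *gap* is $\|v^*_\sigma-v^0_\sigma\|_\infty$, where $v^0_\sigma$ is the value of the policy $\mu\equiv0$. The threshold $\Delta_k$ is the supremum of the gap over $k$-flat MDPs, and
$$k(\varepsilon)=\min\{k\ge 0:\Delta_k<\varepsilon\}.$$

The example in Section 1 comes from a 2-flat MDP. For $\varepsilon\ge\Delta_0$, restricting an MDP to one line per state shows that $\mu\equiv0$ is always $\varepsilon$-optimal. We therefore take $\varepsilon<\Delta_0$.

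The thresholds are governed by polynomial approximation of the likelihood ratio $w_t(z)=e^{tz-t^2/2}$. For a scalar $Z\sim\mathcal N(0,1)$, set
$$\delta_k=\max_{|t|\le\rho}\ \min\Big\{\tfrac12\mathbb E|w_t(Z)-q(Z)|:\ \deg q\le k,\ \mathbb Eq(Z)=1\Big\}.$$

**Proposition 1.** *The thresholds have the following properties (proof in Appendix A).*

1. *$\delta_k/(1-\gamma)\le\Delta_k\le\delta_k/(1-\gamma)^2$, with equality on the left when $n=1$.*
2. *The sequence $\delta_k$ is strictly decreasing and tends to zero.*
3. *As $\varepsilon\to0$, $k(\varepsilon)=(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$.*
4. *For fixed $\varepsilon<1/(1-\gamma)$ and all large $\rho$, $\rho^2/20\le k(\varepsilon)\le3\rho^2$.*

Every positive integer thus occurs as $k(\varepsilon)$, already with one state. By the last claim, large exponents occur even at coarse accuracy.

## 4. Sample complexity of the two approaches

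### 4.1 A lower bound for the Surrogate approach

Our main result limits every algorithm that discards the executed action (proof in Appendix B).

**Theorem 2.** *Let $k\ge1$ and $\varepsilon<\Delta_{k-1}$. For all large $d$ and all $R\in[\rho,\infty]$,*
$$N_{\rm sur}(d,\varepsilon,R)\ge c\,(b^k+db).$$
*This holds even for MDPs that are Lipschitz in the action, with a constant independent of $d$.*

The hard MDPs hide a $(k-1)$-flat MDP along an unknown direction, and switch it off when the executed action is unusually long. The term $b^k$ is the cost of detecting that direction. The term $db$ is the cost of learning enough of its coordinates. The bound $cb^k$ remains valid if the learner may return means outside $B_\rho$.

### 4.2 Tightness and comparison with the Expected approach

The next theorem shows that no other family of MDPs is substantially harder (proof in Appendices C and D).

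**Theorem 3.** *Let $k\ge1$ and $\varepsilon>\Delta_k$. Uniformly in $R\in[\rho,\infty]$,*
$$N_{\rm sur}(d,\varepsilon,R)=\tilde O(b^k+db).$$
*If $R=\rho$ and $k\ge3$, the bound is $O(d^k)$.*

Once the executed action is recorded, the exponent no longer depends on the accuracy (proof in Appendix E).

**Proposition 4.** *If $\varepsilon<\Delta_0$, then $N_{\rm exp}(d,\varepsilon)=\Theta(d)$. Moreover, for an absolute constant $C_1$,*
$$N_{\rm exp}(d,\varepsilon)\le \frac{C_1n^5e^{2\rho^2}(d+\log n)}{(1-\gamma)^8\varepsilon^4}.$$

**Corollary 5.** *If $\Delta_k<\varepsilon<\Delta_{k-1}$, the minimax sample complexities are as follows.*

| Data | Chosen actions | Samples |
|---|---|---|
| Surrogate | in $B_\rho$ | $\Theta(d^k)$ for $k\ge3$, and $\tilde\Theta(d^2)$ for $k\le2$ |
| Surrogate | in $B_R$, $\rho\le R\le d^{1/4}$ | $\tilde\Theta\big((d/R^2)^k+d^2/R^2\big)$ |
| Surrogate | in $B_R$, $d^{1/4}\le R\le\infty$ | $\tilde\Theta\big(d^{\max\{k,3\}/2}\big)$ |
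| Expected | unrestricted, or always $0$ | $\Theta(d)$ |

Since $k(\varepsilon)\to\infty$, no polynomial in $d$ and $1/\varepsilon$ bounds $N_{\rm sur}$, whereas one does bound $N_{\rm exp}$.

At a fixed small accuracy, both problems are still much easier than the noiseless one. There, a Lipschitz bump can be hidden in any of exponentially many disjoint balls inside $B_\rho$. In its dependence on $d$, the Gaussian criterion is thus easier than solving the MDP, by an amount that depends on which action is recorded.

## 5. Algorithms

The Expected algorithm always chooses $0$ and evaluates all means at once by importance sampling. The Surrogate algorithm has to find the useful directions first. It uses the following procedure (proof in Appendix C).

**Lemma 6.** *Fix $j\ge1$, $\eta,\beta\in(0,1)$ and $R_0>0$. Let $F$ be a smoothed function on $\mathbb R^d$ and let $T=D^jF(0)$. Suppose that independent $\mathrm{Bernoulli}(F(y))$ samples are available at any $y\in B_R$, where $R\ge R_0$. With $\tilde O(b^j+db)$ samples one can find unit vectors $y_1,\dots,y_j$ and a number $\hat T$ such that, with probability at least $1-\beta$,*
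$$T(y_1,\dots,y_j)\ge\|T\|_{\rm op}-\eta,\qquad|\hat T-T(y_1,\dots,y_j)|\le\eta.$$
*If $R=R_0$, then $O(d^{\max\{j,3\}})$ samples suffice.*

The procedure maximizes $T$ on small random subspaces and then repeatedly doubles their dimension. It relies on a property of all smoothed functions: along a random direction, the Taylor coefficients decay geometrically out to a distance of order $d^{1/4}$. This is the same distance beyond which the MDPs of Theorem 2 become uninformative.

For a subspace $V$, let $X(V)$ be a $\tau$-net of $V\cap B_{\rho-\tau}$ whose size is bounded in terms of $\dim V$, $\rho$ and $\tau$.

**Algorithm 1: Surrogate subspace search**, with parameters $k,\eta,\tau$.

1. Set $V=\{0\}$.
2. For each $x\in X(V)$, each $(s,o)$ and each $1\le j\le k$, apply Lemma 6 to the function $y\mapsto p_\sigma(o\mid s,x+y)$ on $V^\perp$. Use accuracy $\eta/4$ and radius $\tau R/\rho$.
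3. If some call returns $\hat T>\eta/2$, add that call's vector $y_1$ to $V$ and go to step 2.
4. Estimate the finite MDP with action set $X(V)$ and return its optimal policy.

By (1), the subspace grows only a bounded number of times. When it stops growing, every line leaving $X(V)$ orthogonally to $V$ is nearly $k$-flat. Ignoring these lines then costs little more than $\Delta_k$.

## 6. Relation to existing work

The Gaussian criterion and the two approaches are due to Shani et al. (2019), who build on the smoothed value functions of Nachum et al. (2018). Their guarantees concern bias, error sensitivity and asymptotic convergence. The benefit of observing an intermediate variable is known from causal bandits (Lattimore et al., 2016) and mediator feedback (Metelli et al., 2021). Proposition 4 uses the truncated importance sampling found in that literature.

The closest quantitative results concern non-concave bandits on the unit ball. Huang et al. (2021) obtain the dimension dependence $d^p$, up to logarithms, for orthogonally decomposable tensors of order $p$. Rajaraman et al. (2023) study ridge functions with a known link under a monotonicity condition, and obtain the same exponent for the link $x^p$, $p\ge2$. Liu et al. (2026) allow unknown links but need a nonzero first-order signal. For $R=\rho$, our lower bound has the same mechanism as the ridge bounds, and its second term uses a hypercube argument as in Shamir (2013).

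Our results go further in two ways. The lower bound holds with no restriction on the actions tried. The matching upper bound needs no assumption of low rank, orthogonality or a known link, and it gives the exponent at every radius and every accuracy off the thresholds. The update in Lemma 6 is a noisy power step, as in Huang et al. (2021). We analyze it through approximate matrix multiplication (Sarlós, 2006). Bounding the number of relevant directions by the trace of an influence matrix follows Diakonikolas et al. (2023).

Hiding a moment-matched problem along a random direction goes back to Diakonikolas et al. (2017), and its duality with $L^1$ polynomial approximation appears in Diakonikolas et al. (2021). Flatness corresponds to the generative exponent of Damian et al. (2024). For passive learning of single-index models, they prove $d^{k/2}$ lower bounds against statistical-query and low-degree algorithms. The scale $d^{1/4}$ also arises in the landscape smoothing of Damian et al. (2023). In that setting $d^{k/2}$ is a computational barrier. With Surrogate data it binds every algorithm, whatever its running time.

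## 7. Summary

We determined the minimax dependence on the action dimension for both approaches to Gaussian exploration-conscious control. Discarding the executed action turns a linear sample complexity into a power of $d$ that grows without bound as the accuracy improves. Trying larger actions can halve the exponent, but cannot do more.

These are worst-case results for finite state spaces, so they do not contradict the experiments of Shani et al. (2019). A continuous next state may itself reveal much of the executed action. We have not determined the logarithmic factors in general, the complexity exactly at a threshold, or the case where $\rho$ grows with $d$. The constant in Theorem 3 comes from a compactness argument and is not explicit.

## Appendix A. Proof of Proposition 1

Let $\mathrm{He}_i$ be the Hermite polynomials, so that $w_t=\sum_it^i\mathrm{He}_i/i!$ and $\mathbb E\,\mathrm{He}_i^2=i!$. If $F$ is the smoothing of $f:\mathbb R\to[0,1]$, then $F(t)=\mathbb E[fw_t]$ and $F^{(i)}(0)=\mathbb E[f\,\mathrm{He}_i]$. Call $f$ $k$-flat if these derivatives vanish for $1\le i\le k$.

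The set of all $f:\mathbb R\to[0,1]$ is convex and weak-* compact in $L^\infty$. The minimax theorem therefore gives
$$\max_{f\ k\text{-flat}}\big(F(t)-F(0)\big)=\min_q\max_f\mathbb E[f(w_t-q)]=\min_q\mathbb E(w_t-q)_+,\tag{3}$$
where $q$ ranges over $1+\mathrm{span}(\mathrm{He}_1,\dots,\mathrm{He}_k)$. Since $w_t-q$ has mean zero, the last expression is half the $L^1$ distance from $w_t$ to this finite-dimensional affine space. Hence the minimum is attained, and its maximum over $|t|\le\rho$ is $\delta_k$.

*Claim 1.* A state that loops to itself with mean reward $f$ has value $F(t)/(1-\gamma)$ under action $t$. This gives the left inequality, and equality for $n=1$.

In any $k$-flat MDP, the function
$$f_s(z)=(1-\gamma)\sum_{r,s'}p(r,s'\mid s,z)\big(r+\gamma v_\sigma^0(s')\big)$$
is $k$-flat and takes values in $[0,1]$. By (3), every action in $[-\rho,\rho]$ has advantage at most $\delta_k/(1-\gamma)$ with respect to the zero policy. Summing discounted advantages gives the right inequality.

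*Claim 3.* Put $m=k+1$ and suppose $m\ge\rho^2$. Truncating the Hermite series of $w_t$ gives
$$\delta_k\le\Big(\sum_{i\ge m}\rho^{2i}/i!\Big)^{1/2}\le(e\rho^2/m)^{m/2}.\tag{4}$$
For a lower bound, note that $\sin^m(t/\sqrt m)$ is a combination of complex exponentials with frequencies $|\omega|\le\sqrt m$, whose coefficients have total absolute value 1. Smoothing multiplies the coefficient at frequency $\omega$ by $e^{-\omega^2/2}$. Thus $\frac12+\frac12e^{-m/2}\sin^m(t/\sqrt m)$ is the smoothing of a $k$-flat function with values in $[0,1]$, and
$$\delta_k\ge\tfrac12e^{-m/2}\sin^m(\rho/\sqrt m).$$
The two bounds give $\log(1/\delta_k)=(\frac12+o(1))k\log k$. Together with Claim 1, this proves Claim 3.

*Claim 2.* The sequence is nonincreasing, and the bounds above show that it is positive and tends to zero. Suppose $\delta_k=\delta_{k+1}$, and let $(f,t)$ attain $\delta_{k+1}$. Then $t\ne0$, the function $f$ is not almost everywhere constant, and $f$ is also optimal in (3) at degree $k$. Hence $f=\mathbf 1\{w_t>q\}$ almost everywhere, for some $q$ of degree at most $k$.

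By Rolle's theorem, $w_t-q$ has at most $k+1$ zeros. So $f-\mathbb Ef$ agrees in sign, almost everywhere, with a nonzero polynomial of degree at most $k+1$. But $(k+1)$-flatness makes it orthogonal to that polynomial, a contradiction.

*Claim 4.* The upper bound follows from (4) with $m=\lceil3\rho^2\rceil$. For the lower bound, let $q$ be optimal at $t=\rho$, so that $\|q\|_1\le3$ in the Gaussian $L^1$ norm. The hypercontractive inequality $\|q\|_4\le3^{k/2}\|q\|_2$ and Hölder's inequality give $\|q\|_2\le3^k\|q\|_1$. Therefore
$$\delta_k\ge\mathbb E\big[(w_\rho-q)\mathbf 1\{Z>\rho/2\}\big]\ge1-e^{-\rho^2/8}-3^{k+1}e^{-\rho^2/16}.$$
For $k\le\rho^2/20$, the right side tends to 1 as $\rho\to\infty$. Claim 1 completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 The hard MDPs

Choose a $(k-1)$-flat MDP $p$, a policy $t^*:\mathcal S\to[-\rho,\rho]$ and a state $s_0$ such that
$$v_\sigma^{t^*}(s_0)-v_\sigma^0(s_0)>\varepsilon.\tag{5}$$
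Let $p_0(o\mid s)=p_\sigma(o\mid s,0)$ and $g=p-p_0$. We suppress the indices $(s,o)$. An outcome with $p_0=0$ has probability zero for almost every action, and we discard it. Flatness gives $\mathbb E[g(Z)Z^i]=0$ for $0\le i<k$.

**Regularization.** Let $g_K(z)$ be the average of $g\mathbf 1_{[-K,K]}$ over $[z-1/K,z+1/K]$. Then $p_0+g_K$ is a kernel, $g_K$ is Lipschitz with compact support, and $g_K\to g$ boundedly almost everywhere as $K\to\infty$.

Choose $\psi_0,\dots,\psi_{k-1}$, each a polynomial times $(1-z^2)_+$, such that $\mathbb E[\psi_i(Z)Z^{i'}]=\mathbf 1\{i=i'\}$ for $0\le i'<k$. This is possible because the corresponding Gram matrix of monomials is positive definite. For $0<\lambda<1$, set
$$h=\lambda\Big(g_K-\sum_{i<k}\mathbb E[g_K(Z)Z^i]\,\psi_i\Big).$$
The functions $h$ sum to zero over outcomes, and $\mathbb E[h(Z)Z^i]=0$ for $0\le i<k$. The coefficients of the $\psi_i$ tend to zero, so $p_0+h\ge(1-\lambda)p_0/2$ for large $K$.

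Take $\lambda$ close to 1 and then $K$ large. By (2), the MDP $p_0+h$ still satisfies (5), and from now on (5) refers to this MDP. Let $G(t)=\mathbb Eh(t+Z)$. The vanishing moments and the compact support of $h$, together with (1), give
$$|G(t)|\le C|t|^ke^{-t^2/3},\qquad|G'(t)|\le Ce^{-t^2/3},\qquad |G(t)|\le|t|.\tag{6}$$

**Embedding.** For a constant $K_1$, let $\chi(x)=\min\{1,(\sqrt d+K_1-x)_+\}$. For $u\in\{\pm d^{-1/2}\}^d$, define
$$p^u(a)=p_0+\chi\big(|a-(u\cdot a)u|\big)\,h(u\cdot a).$$
This kernel is Lipschitz and bounded below by a positive constant, both uniformly in $d$. The components of $Z$ along $u$ and orthogonal to $u$ are independent, so
$$p^u_\sigma(a)=p_0+\phi_a(u\cdot a),\qquad\phi_a(t)=H(|a|^2-t^2)\,G(t).$$
Here $H(x)=\mathbb E\chi(\sqrt{Y_x})$, where $Y_x$ is noncentral chi-square with $d-1$ degrees of freedom and noncentrality $x$.

We need three properties of $H$.

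- The Chernoff bound with $\theta=d^{-1/2}$, and $\log(1+2\theta)\ge2\theta-2\theta^2$, give
$$H(x)\le e^{\theta(\sqrt d+K_1)^2}(1+2\theta)^{-(d-1)/2}e^{-\theta x/(1+2\theta)}\le Ce^{-x/(3\sqrt d)}.$$
- The law of $Y_x$ is a mixture of central chi-squares with $d-1+2J$ degrees of freedom, where $J\sim\mathrm{Poisson}(x/2)$. Thus $H(x)=\mathbb EH_J$ for a nonnegative nonincreasing sequence $(H_i)$. It follows that $|H'(x)|=\frac12\mathbb E(H_J-H_{J+1})\le H(x)/2$.
- For $x\le\rho^2$ and $K_1\ge\rho+1$, Gaussian concentration of the norm gives $H(x)\ge1-e^{-(K_1-1-\rho)^2/2}$.

The first two properties and (6) imply that, for $d\ge4$ and $|t|\le|a|$,
$$|\phi_a(t)|\le C|t|^ke^{-|a|^2/(3\sqrt d)},\qquad|\phi_a'(t)|\le Ce^{-|a|^2/(3\sqrt d)}.\tag{7}$$
We will combine these bounds with the elementary inequality
$$\sup_{|a|\le R}\,(|a|^2/d)^i\,e^{-2|a|^2/(3\sqrt d)}\le C_i\,b^{-i}.\tag{8}$$

By the third property, (2) and (5), we can fix $K_1$ so that the policy $s\mapsto t^*(s)u$ beats the zero policy at $s_0$ by more than $\varepsilon$, with a margin independent of $d$. By (2) again, there is a constant $t_0>0$ such that every $\varepsilon$-optimal $\mu$ satisfies
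$$|\phi_{\mu(s)}(u\cdot\mu(s))|>t_0\quad\text{for some }(s,o).\tag{9}$$
In particular, $|u\cdot\mu(s)|>t_0$ for some $s$. Now draw $u$ uniformly. By Hoeffding's inequality, a fixed $\mu:\mathcal S\to B_\rho$ is $\varepsilon$-optimal with probability at most
$$\pi_d=2n\exp\big(-dt_0^2/(2\rho^2)\big).$$

### B.2 Two information bounds

Consider a successful Surrogate learner with chosen actions $a_1,\dots,a_N$. Let $\mathcal H$ be its history, including its output. Write $\mathbb P_u$ and $\mathbb P_0$ for the laws of $\mathcal H$ under the kernels $p^u$ and $p_0$. All outcome probabilities are bounded below, so each one-step KL divergence is at most a constant times the squared distance between the outcome laws.

**The term $b^k$.** The chain rule and (7) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le C\,\mathbb E_0\sum_{t\le N}(u\cdot a_t)^{2k}e^{-2|a_t|^2/(3\sqrt d)}.$$
The law $\mathbb P_0$ does not depend on $u$. By Khintchine's inequality, the average of $(u\cdot a)^{2k}$ over $u$ is at most $C(|a|^2/d)^k$. By (8), the average divergence is then at most $CNb^{-k}$. Pinsker's and Jensen's inequalities yield
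$$2/3-\pi_d\le\sqrt{CNb^{-k}},$$
so $N\ge cb^k$.

If the output may lie outside $B_\rho$, apply Markov's inequality to (9), using (7), Khintchine's inequality and (8) with $R=\infty$. This replaces $\pi_d$ by $O(d^{-k/2})$ and gives the same conclusion.

**The term $db$.** Let $u^{(i)}$ be $u$ with coordinate $i$ flipped. The coordinates of $u$ are independent, so
$$I(u;\mathcal H)\le\sum_iI(u_i;\mathcal H\mid u_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{(i)}}).$$
Since $\sum_i(u\cdot a-u^{(i)}\cdot a)^2=4|a|^2/d$, the derivative bound in (7) and inequality (8) give $I(u;\mathcal H)\le CN/b$.

The event of success has probability at least $2/3$ under the joint law of $(u,\mathcal H)$, and at most $\pi_d$ under the product of its marginals. By data processing,
$$I(u;\mathcal H)\ge\tfrac23\log(1/\pi_d)-\log2\ge cd.\tag{10}$$
Hence $N\ge cdb$. ∎

## Appendix C. Proof of Lemma 6

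We first prove two lemmas. The first concerns random subspaces, and the second estimates one value of $T$.

**Lemma 7.** *Let $\Pi$ be the orthogonal projection onto a uniformly random $M$-dimensional subspace of $\mathbb R^d$.*

1. *For every $i\ge0$, $\|\mathbb E\,\Pi^{\otimes i}\|_{\rm op}\le8^i\,i!\,(M/d)^{i/2}$.*
2. *For every fixed matrix $A$ with $d$ rows,*
$$\mathbb E\sup_{|x|=1}\Big|\sqrt{d/M}\,|\Pi Ax|-|Ax|\Big|\le(2/M)^{1/4}\|A\|_F.$$

*Proof.* The first claim is trivial for $M>d/4$. Otherwise, realize the subspace as the range of a $d\times M$ standard Gaussian matrix $\Gamma$. Its least singular value $s_{\min}$ is independent of its range. Gordon's bound gives $\mathbb Es_{\min}\ge\sqrt d-\sqrt M\ge\sqrt d/2$ (Vershynin, 2012, Theorem 5.32). Since $\Gamma\Gamma^\top\succeq s_{\min}^2\Pi$, Jensen's inequality gives
$$\mathbb E\,\Pi^{\otimes i}\preceq(4/d)^i\,\mathbb E(\Gamma\Gamma^\top)^{\otimes i}.$$

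The entry of $(\Gamma\Gamma^\top)^{\otimes i}$ at multi-indices $(\alpha,\alpha')$ is $\sum_{c\in[M]^i}\prod_l\Gamma_{\alpha_lc_l}\Gamma_{\alpha'_lc_l}$. Wick's formula writes its expectation as a sum over the $(2i-1)!!\le2^ii!$ pairings of the factors.

Suppose that a pairing has $q$ pairs among the $\alpha$-factors. It then also has $q$ pairs among the $\alpha'$-factors, and the sum over $c$ contributes at most $M^{i-q}$. Up to permutations of tensor factors on each side, its matrix in $(\alpha,\alpha')$ is $(ee^\top)^{\otimes q}\otimes I^{\otimes(i-2q)}$, where $e=\sum_le_l\otimes e_l$. This matrix has norm $d^q$. As $q\le i/2$, we have $M^{i-q}d^q\le(Md)^{i/2}$, and the first claim follows.

For the second claim, let $E=(d/M)\Pi-I$, and assume $M<d$ since otherwise $E=0$. In any fixed orthonormal basis, the diagonal entries of $\Pi$ are $\mathrm{Beta}(M/2,(d-M)/2)$. The diagonal entries of $E$ thus have second moment $2(d-M)/(M(d+2))\le2/M$. By symmetry, the off-diagonal entries have second moment at most
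$$\frac{\|E\|_F^2}{d(d-1)}=\frac{d-M}{M(d-1)}\le\frac1M.$$
Working in a basis of left singular vectors of $A$, we get $\mathbb E\|A^\top EA\|_F^2\le(2/M)\|A\|_F^4$. The supremum in the claim is at most $\|A^\top EA\|_F^{1/2}$, so Jensen's inequality finishes the proof. ∎

**Lemma 8.** *In the setting of Lemma 6, let $W_1,\dots,W_j$ be independent uniformly random subspaces of dimensions $M_1,\dots,M_j$. Put*
$$R_l=\frac1{6j}\min\{R,(d/M_l)^{1/4}\},\qquad\kappa=\frac12\max_l\min\{1,R(M_l/d)^{1/4}\}.$$
*Let $y_l\in W_l$ be unit vectors, which may depend on all the subspaces and on earlier samples. For any integer $L\ge j$, one can estimate $T(y_1,\dots,y_j)$ from $N$ fresh samples with root mean square error at most*
$$\frac{L^{2j}}{R_1\cdots R_j}\big(N^{-1/2}+\kappa^L\big).$$
*The mean is over both the subspaces and the samples.*

*Proof.* Let $U_l$ be an orthonormal basis matrix of $W_l$, let $\Pi_l=U_lU_l^\top$, and set $A=[R_1U_1|\cdots|R_jU_j]$. For signs $\xi\in\{\pm1\}^j$, the vector $y_\xi=\sum_l\xi_lR_ly_l$ lies in $B_R$. It is the image under $A$ of a vector of norm $\sqrt j$. Writing $T_i=D^iF(0)$, we obtain
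$$\frac{|T_i(y_\xi,\dots,y_\xi)|}{i!}\le X_i:=\frac{j^{i/2}}{i!}\big\langle T_i,(AA^\top)^{\otimes i}T_i\big\rangle^{1/2}.$$
The variable $X_i$ depends only on the subspaces.

Expand $(AA^\top)^{\otimes i}=(\sum_lR_l^2\Pi_l)^{\otimes i}$. By independence, Lemma 7.1 and the bound $R_l^2\sqrt{M_l/d}\le\kappa^2/(9j^2)$,
$$\|\mathbb E(AA^\top)^{\otimes i}\|_{\rm op}\le\sum_{i_1+\dots+i_j=i}\frac{i!}{i_1!\cdots i_j!}\prod_li_l!\Big(\frac{8\kappa^2}{9j^2}\Big)^{i_l}\le i!\,(\kappa^2/j)^i.$$
The last step uses that the sum has at most $j^i$ terms. Since $\|T_i\|_F^2\le i!$, we get $\mathbb EX_i^2\le\kappa^{2i}$.

On $\theta\in[-1,1]$, the function $F(\theta y_\xi)$ therefore differs from its degree-$L$ Taylor polynomial by at most $X=\sum_{i>L}X_i$. As $\kappa\le1/2$, we have $\|X\|_{L^2}\le\kappa^L$.

Markov's polynomial inequality gives $|q^{(j)}(0)|\le L^{2j}\max_{[-1,1]}|q|$ whenever $\deg q\le L$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1,1]$ with total variation $\|\nu\|\le L^{2j}$ and $\int q\,d\nu=q^{(j)}(0)$ for all such $q$. Draw uniform signs $\xi$, a point $\theta\sim|\nu|/\|\nu\|$ and a sample $Y\sim\mathrm{Bernoulli}(F(\theta y_\xi))$. Form
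$$\frac{\|\nu\|}{j!\,R_1\cdots R_j}\cdot\frac{d\nu}{d|\nu|}(\theta)\cdot\xi_1\cdots\xi_j\cdot Y.$$
This variable is bounded in absolute value by $L^{2j}/(R_1\cdots R_j)$. By polarization,
$$\mathbb E_\xi\big[\xi_1\cdots\xi_j\,T(y_\xi,\dots,y_\xi)\big]=j!\,R_1\cdots R_j\,T(y_1,\dots,y_j).$$
Given the subspaces and vectors, its bias is thus at most $L^{2j}X/(R_1\cdots R_j)$. Averaging $N$ conditionally independent copies proves the lemma. ∎

We now prove Lemma 6.

**Setup.** Take a large constant $m_0$, a small constant $\zeta>0$, and $d$ large. Put $m_t=\min\{2^tm_0,d\}$ and $\zeta_t=\zeta/(t+1)^2$. The stages are $t=0,1,\dots$, ending when $m_t=d$. For each stage $t$ and slot $l\le j$, independently draw a uniformly random orthonormal $m_t$-frame, with span $W_{l,t}$.

A *configuration* assigns a subspace $W_l$ to each slot, and has *weight* $\prod_l\sqrt{d/\dim W_l}$. The *score* of unit vectors $y_l\in W_l$ is the weight times $T(y_1,\dots,y_j)$. The configurations below follow a fixed schedule that does not depend on the samples.

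Fix a slot $l$. Restrict each other argument of $T$ to its subspace, and multiply by that slot's factor $\sqrt{d/\dim W_{l'}}$. View the result as a matrix $A$ whose $d$ rows correspond to slot $l$. This matrix is independent of the subspaces drawn for slot $l$. Since $\mathbb E[(d/M)\Pi]=I$, we have $\mathbb E\|A\|_F^2=\|T\|_F^2\le j!$.

Let $x$ be the tensor product of the coordinate vectors of the other $y_{l'}$. The best score attainable with subspace $W$ in slot $l$ is $\sqrt{d/\dim W}\,|\Pi_WAx|$. Lemma 7.2 compares this with $|Ax|$, uniformly in $x$. Applying it to two subspaces gives the following.

> $(*)$ Replacing $W$ by $W'$ in one slot changes the best attainable score by at most a random variable of mean $C(\dim W)^{-1/4}+C(\dim W')^{-1/4}$, simultaneously for all choices of the other vectors.

**Initialization.** When every slot holds $\mathbb R^d$, the maximal score is $\|T\|_{\rm op}$. Applying $(*)$ once per slot shows that the maximal score in $(W_{1,0},\dots,W_{j,0})$ has mean at least $\|T\|_{\rm op}-Cm_0^{-1/4}$.

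Estimate the $m_0^j$ entries of $T$ in these frames, each with root mean square error $\zeta_0d^{-j/2}$. Lemma 8 applies with all $M_l=1$, because vectors from different frames span independent uniform lines. The weighted tensor is then estimated with expected Frobenius error at most $\zeta_0$. Take unit vectors that maximize the estimate. This loses at most $2\zeta_0$ in expected score.

**Updates.** At stage $t\ge1$, write $m=m_t$ and go through $l=1,\dots,j$. Replace $W_{l,t-1}$ by $W_{l,t}$. For each of the $m$ new frame vectors $z$, estimate the score obtained by putting $z$ in slot $l$, with root mean square error $\zeta_t/\sqrt m$. Lemma 8 applies with the line through $z$ in slot $l$ and the current subspaces elsewhere.

Let $g\in\mathbb R^m$ be the vector of these scores and $\hat g$ its estimate. Give $y_l$ the coordinates $\hat g/|\hat g|$, or any unit vector if $\hat g=0$. The new score is at least $|g|-2|\hat g-g|$, and $|g|$ is the best attainable score. By $(*)$, the expected score drops by at most $Cm_{t-1}^{-1/4}+2\zeta_t$.

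The final weight is 1, so
$$\mathbb E\big[\|T\|_{\rm op}-T(y_1,\dots,y_j)\big]\le C(m_0^{-1/4}+\zeta).$$
The quantity in brackets is nonnegative. Choose $m_0$ and $\zeta$ so that the right side is at most $\eta\beta/2$, and apply Markov's inequality. Finally, Lemma 8 with all $W_l=\mathbb R^d$ gives $\hat T$ from constantly many samples, with failure probability at most $\beta/2$.

**Number of samples.** Every required error in a value of $T$ is at least $c\zeta_td^{-j/2}$, and every $R_l$ is at least $c$. In Lemma 8, a degree $L=O(1+\log d/\log(1/\kappa))$ therefore makes the bias term at most half the required error. In particular $L=O(\log d)$.

A slot holding a line has $R_l^2=\Theta(d/b)$, so initialization costs $O(L^{4j}b^j)$. During stage $t$, all subspaces of the configuration have dimension in $[m/2,m]$. One update thus costs at most
$$m\cdot\frac{CL^{4j}\,m\,(d/m)^j}{\zeta_t^2\,(d/b)\,\min\{R^2,\sqrt{d/m}\}^{j-1}}\le\frac{CL^{4j}}{\zeta_t^2}\;mb\,\max\Big\{\frac bm,\sqrt{\frac dm}\Big\}^{j-1}.\tag{11}$$
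We claim that $mb\max\{b/m,\sqrt{d/m}\}^{j-1}\le b^j+db$.

- For $j=1$ the left side is $mb\le db$.
- For $j\ge2$, the first term of the maximum contributes $b^jm^{2-j}\le b^j$.
- The second term contributes $bm(d/m)^{(j-1)/2}$. This is at most $db$ for $j\le3$, and at most $bd^{(j-1)/2}\le b^j$ for $j\ge3$.

There are $O(\log d)$ updates, so the total is $\tilde O(b^j+db)$.

If $R=R_0$, then $b=\Theta(d)$ and $\kappa\le R_0(m/d)^{1/4}$. Hence $L=O(1)$ when $m\le\sqrt d$, and $L=O(\log d)=O(t+1)$ otherwise. By (11), stage $t$ costs at most $C(t+1)^{4j+4}d^jm_t^{2-j}$. The sum over stages is $O(d^j)$ for $j\ge3$, and it is $\tilde O(d^2)$, hence $O(d^3)$, for $j\le2$. ∎

## Appendix D. Proof of Theorem 3

We first show that approximate flatness is enough.

**Lemma 9.** *Let $\Delta_k(\eta)$ be the supremum of the gap over MDPs with $d=1$ whose derivatives in Definition 1 are at most $\eta$ in absolute value. Then $\Delta_k(\eta)\to\Delta_k$ as $\eta\to0$.*

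*Proof.* The function $\Delta_k(\eta)$ is nondecreasing and at least $\Delta_k$. Take $\eta_m\to0$ and corresponding MDPs whose gaps tend to $\lim_{\eta\to0}\Delta_k(\eta)$. Along a subsequence, their kernels converge weak-* in $L^\infty(\mathbb R)$. After modification on a null set, the limit is a kernel.

Smoothed kernels and their derivatives are integrals against $L^1$ functions, so they converge pointwise, and the limit is $k$-flat. The smoothed kernels are 1-Lipschitz, so they converge uniformly on $[-\rho,\rho]$. By (2), the gaps converge to the gap of the limit, which is at most $\Delta_k$. ∎

Put $\varepsilon'=(\varepsilon-\Delta_k)/3$. Choose $\eta\in(0,1)$ with $\Delta_k(\eta)\le\Delta_k+\varepsilon'$, and $\tau\in(0,\rho)$ with $4n\tau/(1-\gamma)^2\le\varepsilon'$. Run Algorithm 1. Its chosen actions are allowed, because $\rho-\tau+\tau R/\rho\le R$.

**Termination.** Define the quadratic form
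$$Q(y)=\sum_F\sum_{i\ge1}\frac{\|D^iF(0)(y,\cdot,\dots,\cdot)\|_F^2}{i!},$$
where $F$ ranges over the $2n^2$ functions $p_\sigma(o\mid s,\cdot)$. By (1), its trace is at most $2n^2$. For $|x|\le\rho$, $1\le j\le k$ and unit vectors $y_l$, Taylor expansion and Cauchy–Schwarz give
$$|D^jF(x)(y_1,\dots,y_j)|\le\sum_{i\ge j}\frac{\rho^{i-j}}{(i-j)!}\|D^iF(0)(y_1,\cdot,\dots,\cdot)\|_F\le C_0\sqrt{Q(y_1)},$$
where $C_0^2=\max_{j\le k}\sum_{i\ge j}i!\,\rho^{2(i-j)}/((i-j)!)^2<\infty$.

As long as all calls succeed, each added vector makes the left side at least $\eta/4$. The added vectors are orthonormal, so there are at most $J=32n^2C_0^2/\eta^2$ of them. We stop with an arbitrary output if this number would be exceeded.

The number of calls is then bounded by a constant. Choose $\beta$ so that all calls succeed with probability at least $5/6$. Replacing $d$ by $d-\dim V$ and $R$ by $\tau R/\rho$ changes $b$ by at most a constant factor. Lemma 6 therefore gives the stated sample bounds.

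In step 4, constantly many samples estimate all outcome laws on $X(V)$ to within $\varepsilon'(1-\gamma)^2/2$ in $\ell_1$, with probability at least $5/6$. By (2), the output is then within $\varepsilon'$ of the best policy with values in $X(V)$.

**Accuracy.** Assume that all calls and estimates succeed. At termination, for every $F$, every $x\in X(V)$ and every $1\le j\le k$, the restriction of $D^jF(x)$ to $V^\perp$ has operator norm at most $\eta$.

Write an optimal policy as $\mu^*(s)=x_s'+t_sy_s$, where $x_s'\in V\cap B_\rho$, $t_s\in[0,\rho]$ and $y_s\in V^\perp$ is a unit vector. Choose $x_s\in X(V)$ within $2\tau$ of $x'_s$. Moving an action by $2\tau$ changes its outcome law by at most $4n\tau$ in $\ell_1$. By (2), the policy $s\mapsto x_s+t_sy_s$ has value at least $v^*_\sigma-\varepsilon'$.

Now define an MDP with scalar actions by
$$p'(o\mid s,z)=\mathbb E\,p\big(o\mid s,\ x_s+zy_s+Z-(Z\cdot y_s)y_s\big).$$
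Its smoothed kernel is $p'_\sigma(o\mid s,t)=p_\sigma(o\mid s,x_s+ty_s)$. The derivatives of orders $1,\dots,k$ at zero are at most $\eta$ in absolute value, so its gap is at most $\Delta_k+\varepsilon'$.

The policy $s\mapsto x_s$ thus has value at least $v^*_\sigma-\Delta_k-2\varepsilon'$. The output has value at least $v^*_\sigma-\Delta_k-3\varepsilon'=v^*_\sigma-\varepsilon$. ∎

## Appendix E. Proof of Proposition 4

**Lower bound.** Use the MDPs of Appendix B with $k=1$. Inequality (10) holds for an Expected learner as well. Its private randomness and all noise vectors are independent of $u$. Given these, its history is determined by $N$ outcomes, each taking at most $2n$ values. Hence $I(u;\mathcal H)\le N\log(2n)$, and $N\ge cd$.

**Upper bound.** Take $N$ samples in each state with $a_{\rm chosen}=0$, so that $a_{\rm env}=Z$. With $w_\mu(z)=e^{\mu\cdot z-|\mu|^2/2}$ and $O$ the observed outcome,
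$$p_\sigma(o\mid s,\mu)=\mathbb E\big[\mathbf 1\{O=o\}\,w_\mu(Z)\big].$$
Estimate this by the empirical mean of $\mathbf 1\{O=o\}\min\{w_\mu(Z),\Lambda\}$. For $\mu\in B_\rho$, the bias is at most $\mathbb Ew_\mu^2/\Lambda\le e^{\rho^2}/\Lambda$.

We have $\min\{w_\mu,\Lambda\}=\int_0^\Lambda\mathbf 1\{w_\mu>t\}\,dt$. For fixed $o$, the events $\{O=o,\ w_\mu(Z)>t\}$ form a class of VC dimension at most $d+1$, since the second condition defines a halfspace. The expected uniform deviation of empirical frequencies over such a class is $O(\sqrt{d/N})$ (Vershynin, 2018, Theorem 8.3.23). Apply McDiarmid's inequality and a union bound over $(s,o)$. With probability at least $2/3$, all estimates have error at most
$$e^{\rho^2}/\Lambda+C_2\Lambda\sqrt{(d+\log n)/N},$$
where $C_2$ is absolute.

Set $\omega=\varepsilon(1-\gamma)^2/(4n)$ and $\Lambda=2e^{\rho^2}/\omega$. Then $N=O(e^{2\rho^2}(d+\log n)/\omega^4)$ makes every error at most $\omega$. Take the Euclidean projection of each estimated outcome vector onto the probability simplex. The resulting kernel is continuous in $\mu$ and within $2n\omega$ of $p_\sigma$ in $\ell_1$. By (2), its optimal policy loses at most $4n\omega/(1-\gamma)^2=\varepsilon$. The total of $nN$ samples gives the stated bound. ∎
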